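\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Deg}{\operatorname{Deg}}
\newcommand{\claim}[2]{\par\smallskip\noindent\emph{\textbf{Claim #1}: #2}\par\noindent\emph{Proof of Claim #1:}}
\newcommand{\impl}[2]{\par\smallskip\noindent\underline{\emph{(#1)}$\Rightarrow$\emph{(#2)}}:}
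\renewcommand{\epsilon}{\varepsilon}

\title{Characterization of Local Maximal Monotonicity through Graphical Derivatives without Hypomonotonicity or Strong Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known graphical derivative criteria for (strong) local maximal monotonicity require local maximal hypomonotonicity, strong metric regularity, or a bound on the strict graphical derivative. We prove criteria that require none of these. In a Hilbert space, a mapping with locally closed graph only needs an asymptotic form of injectivity and pointwise estimates with arbitrary constants. In finite dimensions the estimates can be replaced by a topological condition, and this replacement fails in every infinite-dimensional Hilbert space. In particular, lower-definiteness of the graphical derivative alone characterizes local maximal monotonicity for every continuous perturbation of a maximal monotone operator on $\R^n$.

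\medskip
\noindent\textbf{Keywords} Variational analysis $\cdot$ Local monotonicity $\cdot$ Graphical derivative $\cdot$ Submonotone mappings $\cdot$ Topological degree

\noindent\textbf{Mathematics Subject Classification} 49J52 $\cdot$ 49J53 $\cdot$ 47H05 $\cdot$ 47H11
\end{abstract}

\section{Introduction}

Local maximal monotonicity underlies tilt stability of minimizers \cite{PR}, local convergence of the proximal point method \cite{Pen} and full stability of variational systems \cite{MN}. A smooth mapping has this property exactly when its derivative is positive semidefinite near the reference point. It is natural to ask how much of this test survives for nonsmooth and set-valued mappings.

For the graphical derivative $DF$, the closest earlier result is due to Garrido \cite[Theorem 3.2]{Gar}. It says that a mapping $F$ on a Hilbert space is strongly locally maximal monotone with modulus $\kappa>0$ if and only if $DF$ is $\kappa$-lower-definite around the reference point and $F$ is either locally maximal hypomonotone or strongly metrically regular there. A third criterion, in finite dimensions, uses the strict graphical derivative. Each of these additional hypotheses contains an estimate that is uniform over all pairs of nearby points of the graph, and it makes a resolvent of $F$ single-valued and Lipschitz. Thus the theorem does not decide whether a continuous mapping of $\R^n$ with lower-definite graphical derivative is monotone. The difficulty is that lower-definiteness puts no restriction on vertical tangents, so it does not distinguish the slope $-\infty$ from the slope $+\infty$.

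We remove the uniform estimates. Theorem \ref{main} holds for every $\kappa\in\R$ and contains all three criteria of \cite{Gar}. Its basic hypothesis, called asymptotic injectivity, is qualitative and holds locally for every continuous mapping. In Hilbert spaces we combine it with closedness of the graph and a pointwise condition on a resolvent, in which the resolvent parameter and the constants may vary arbitrarily from point to point. In finite dimensions it suffices instead that the graph be a topological manifold of the dimension of the space. As a result, the derivative test is exact for $f+M$, where $M$ is locally maximal hypomonotone and $f$ is merely continuous (in finite dimensions) or calm at each point (in Hilbert spaces).

Coderivative criteria for hypomonotone mappings are given in \cite[Theorem 3.4]{MN} and \cite[Section 6]{KKMP}. Criteria through subspaces contained in generalized derivatives are given in \cite{GO}, under local maximal hypomonotonicity. Continuous single-valued mappings have been treated with approximate Jacobians \cite{JLS} and with coderivatives \cite{CT}. Those objects control the scalar functions $\langle w,f(\cdot)\rangle$, whereas $Df(x)(u)$ may be empty for every $u\neq0$. For subgradient mappings, related second-order criteria under prox-regularity or weak convexity appear in \cite{CHN,Gfr,Phat}.

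Section 2 introduces the hypotheses and the tools, including a degree on graphs. Section 3 contains the main theorem and examples showing its limits. Section 4 applies it to continuous perturbations and submonotone mappings, and Section 5 closes with some remarks.

\section{Preliminaries and Auxiliary Results}

Let $\H\neq\{0\}$ be a real Hilbert space, and give $\H^2=\H\times\H$ its Hilbert norm. Open and closed balls are written $\B_r(a)$ and $\B_r[a]$. For $S\colon\H\tto\H$, the relation $x\in\liminf_{z'\to z}S(z')$ means that the distance from $x$ to $S(z')$ tends to $0$ as $z'\to z$. For $\gamma\in\R$ we put
\[
Q(u,v):=\langle u,v\rangle,\qquad \PP_\gamma(u,v):=v+\gamma u .
\]
A set $G\subset\H^2$ is monotone if $Q(q-p)\geq0$ for all $p,q\in G$. If $\gamma>0$ and $Q(u,v)\geq0$, then
\begin{equation}\label{basic}
\|v\|^2+\gamma^2\|u\|^2\leq\|\PP_\gamma(u,v)\|^2
\quad\text{and}\quad
\|(u,v)\|\leq c_\gamma\|\PP_\gamma(u,v)\|,
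\end{equation}
where $c_\gamma:=\max\{1,1/\gamma\}$. The next statement combines \eqref{basic} with Minty's theorem and the maximal extension theorem (see \cite[Chapters 20 and 21]{BC}).

\begin{proposition}\label{minty}
Every monotone set lies in the graph of a maximal monotone operator. If $M$ is maximal monotone and $\gamma>0$, then $\gph M$ is closed and $\PP_\gamma\colon\gph M\to\H$ is a bijection with $c_\gamma$-Lipschitz inverse.
\end{proposition}

A mapping $F\colon\H\tto\H$ is \emph{locally maximal monotone} at $(\bar x,\bar y)\in\gph F$ if its graph agrees near this point with the graph of a maximal monotone operator. By \cite[Theorem 3.3]{KKMP}, this is equivalent to the definition used in \cite{Gar,MN}. It is \emph{locally maximal hypomonotone} at $(\bar x,\bar y)$ if $F+\rho\Id$ is locally maximal monotone at $(\bar x,\bar y+\rho\bar x)$ for some $\rho>0$. Strong local maximal monotonicity with modulus $\kappa>0$ amounts to local maximal monotonicity of $F-\kappa\Id$ at $(\bar x,\bar y-\kappa\bar x)$; see \cite[Proposition 2.2]{Gar}. Strong metric regularity means that $F^{-1}$ has a single-valued Lipschitz localization around $(\bar y,\bar x)$.

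The \emph{graphical derivative} $DF(p)$ at $p\in\gph F$ is the mapping whose graph consists of all norm limits of $(q_k-p)/s_k$ with $q_k\in\gph F$ and $s_k\searrow0$. Using instead the quotients $(q_k-p_k)/s_k$, with $p_k\in\gph F$ and $p_k\to p$, gives the \emph{strict graphical derivative} $D_*F(p)$. As in \cite{Gar}, a mapping is \emph{$\kappa$-lower-definite} if $\langle u,v\rangle\geq\kappa\|u\|^2$ for all $(u,v)$ in its graph. We call $DF$ $\kappa$-lower-definite on $W$ if this holds for $DF(p)$ at every $p\in\gph F\cap W$, and around $p$ if $W$ can be taken to be a neighborhood of $p$.

We now introduce the three conditions used in the main theorem.

\begin{definition}\label{def-inj}
Let $\kappa\in\R$. A set $G\subset\H^2$ is \emph{$\kappa$-asymptotically injective} if at least one of the following holds.
\begin{enumerate}
\item[(I1)] $\PP_\gamma$ is injective on $G$ for some $\gamma>-\kappa$.
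\item[(I2)] There is $\gamma_*\in\{-\kappa,+\infty\}$ such that, for all sequences $\gamma_k>-\kappa$ and $p_k,q_k\in G$,
\[
\gamma_k\to\gamma_*,\quad \PP_{\gamma_k}p_k=\PP_{\gamma_k}q_k,\quad p_k\to p\in G\quad\Longrightarrow\quad q_k\to p .
\]
\end{enumerate}
\end{definition}

Condition (I2) allows every resolvent to be multivalued. It only asks that the fibers of $\PP_\gamma$ shrink as $\gamma\to\gamma_*$.

\begin{definition}\label{def-reg}
A point $p\in\gph F$ is \emph{$\gamma$-regular} if there are $L,\delta>0$ and $\theta\in[0,1[$ such that
\begin{enumerate}
\item[(R1)] $\|q-p\|\leq L\|\PP_\gamma(q-p)\|$ for all $q\in\gph F\cap\B_\delta(p)$;
\item[(R2)] for each $h\in\B_\delta(0)$ there is $q\in\gph F$ with $\|q-p\|\leq L\|h\|$ and $\|\PP_\gamma(q-p)-h\|\leq\theta\|h\|$.
\end{enumerate}
\end{definition}

Here (R1) is isolated calmness of $(F+\gamma\Id)^{-1}$, and (R2) is approximate solvability in the spirit of Graves \cite{Gra}. In both conditions the base point $p$ is fixed.

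\begin{definition}\label{def-chart}
Let $\H$ be finite-dimensional. A \emph{convex chart} of $G\subset\H^2$ is a continuous map $\pi$ of $G$ onto an open set $\Omega\subset\H$ such that preimages of compact subsets of $\Omega$ are compact and preimages of points are convex.
\end{definition}

Every homeomorphism onto an open subset of $\H$ is a convex chart. So is $(x,y)\mapsto x$ on the graph of an upper semicontinuous mapping with nonempty compact convex values over an open set.

The first lemma is a variant of the integration argument in \cite[Lemma 3.1]{Gar}.

\begin{lemma}\label{curve}
Let $DF$ be $0$-lower-definite on $W$ and let $\ell\colon[0,1]\to\gph F\cap W$ be Lipschitz. If $\PP_\gamma\circ\ell$ is affine for some $\gamma>0$, then $Q(\ell(1)-\ell(0))\geq0$.
\end{lemma}
\begin{proof}
We use the identity $4\gamma Q(d)=\|\PP_\gamma d\|^2-\|\PP_{-\gamma}d\|^2$. A Lipschitz curve in a Hilbert space is differentiable a.e.\ and is the integral of its derivative. For a.e.\ $t$ we have $\ell'(t)\in\gph DF(\ell(t))$, and therefore
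\[
\|\PP_{-\gamma}\ell'(t)\|\leq\|\PP_\gamma\ell'(t)\|=\|\PP_\gamma(\ell(1)-\ell(0))\| .
\]
Integration gives $\|\PP_{-\gamma}(\ell(1)-\ell(0))\|\leq\|\PP_\gamma(\ell(1)-\ell(0))\|$, which is the assertion.
\end{proof}

In finite dimensions, (R1) follows from lower-definiteness. We need this known fact with some uniformity in the parameter.

\begin{lemma}\label{subreg}
Let $\H$ be finite-dimensional, let $DF(p)$ be $0$-lower-definite, and let $I\subset\,]0,\infty[$ be compact. Then there is $\delta>0$ such that $\|q-p\|\leq2c_s\|\PP_s(q-p)\|$ for all $s\in I$ and $q\in\gph F\cap\B_\delta(p)$.
\end{lemma}
\begin{proof}
Otherwise the inequality fails along sequences $q_k\to p$ and $s_k\to s\in I$ for which $(q_k-p)/\|q_k-p\|$ converges to a unit vector $d\in\gph DF(p)$. Then $2c_s\|\PP_sd\|\leq1$, whereas \eqref{basic} gives $c_s\|\PP_sd\|\geq1$.
\end{proof}

The last lemma transports the Brouwer degree, denoted by $\deg$, to a set with a convex chart. We use the usual properties of $\deg$ and Borsuk's theorem: a continuous odd map on a closed ball centered at $0$, with no zero on the boundary, has odd degree \cite[Sections 3 and 4]{Dei}. The homotopy to an odd map used below is taken from the classical proof of invariance of domain.

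\begin{lemma}\label{degree}
Let $\H$ be finite-dimensional, let $G\subset\H^2$ be $0$-asymptotically injective and admit a convex chart, and let $e\in G$. For all small $r>0$, the set $G\cap\B_r[e]$ is compact and the following holds. Call $(s,O,z)$ admissible if $s>0$, $O\subset\B_r(e)$ is open and $z\in\H\setminus\PP_s(G\cap\partial O)$. One can assign to each admissible triple an element $\Deg(s,O,z)$ of a torsion-free abelian group so that:
\begin{enumerate}
\item[(D1)] If $O_1,\dots,O_m$ are disjoint open subsets of $O$ covering $G\cap O\cap\PP_s^{-1}(z)$, then $\Deg(s,O,z)=\sum_{l=1}^m\Deg(s,O_l,z)$. In particular, $\Deg(s,O,z)=0$ if $z\notin\PP_s(G\cap O)$.
\item[(D2)] If $s(t)$ and $z(t)$ are continuous in $t\in[0,1]$ and all triples $(s(t),O,z(t))$ are admissible, then they have the same degree.
\item[(D3)] For each $\delta>0$ there are $s>0$ and $\nu\neq0$ such that, for every $p\in G$ with $\B_\delta(p)\subset\B_r(e)$, the triple $(s,\B_\delta(p),\PP_sp)$ is admissible and has degree $\nu$.
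\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi\colon G\to\Omega$ be the chart, translated so that $\pi(e)=0$. Choose $U=\B_a(0)$ with $\overline U\subset\Omega$, and consider the compact sets
\[
K:=\pi^{-1}(\overline U),\qquad K_0:=\pi^{-1}(\partial U),\qquad K_1:=\pi^{-1}(\B_{a/2}[0]).
\]
The set $K_1$ is connected, since $\pi|_{K_1}$ is a closed map with connected fibers onto a connected set. Take any $r>0$ with $G\cap\B_r[e]\subset K_1$. Then $G\cap\B_r[e]=K_1\cap\B_r[e]$ is compact.

The mapping $\pi^{-1}\colon\overline U\tto\H^2$ has compact graph, so it is upper semicontinuous, and its values are nonempty and convex. By Cellina's approximate selection theorem \cite[Theorem 9.2.1]{AF}, there are continuous maps $\phi_j\colon\overline U\to\H^2$ whose graphs lie in the $1/j$-neighborhood of that graph. Hence
\begin{equation}\label{limit}
\begin{gathered}
\text{if $j_k\to\infty$ and $w_k\in\overline U$, then, along a subsequence,}\\
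(w_k,\phi_{j_k}(w_k))\to(\pi(q),q)\ \text{ for some } q\in K.
\end{gathered}
\end{equation}
Let $\mathcal Z$ be the group of integer sequences modulo those that are eventually zero. It is torsion-free. We define $\Deg(s,O,z)\in\mathcal Z$ as the class of
\begin{equation}\label{degdef}
\deg\big(\PP_s\circ\phi_j,\ U\cap\phi_j^{-1}(O),\ z\big),\qquad j\text{ large}.
\end{equation}

\claim{1}{This is well defined, and (D1) and (D2) hold.}
Let $O_1,\dots,O_m$ be as in (D1). They cover $G\cap\overline O\cap\PP_s^{-1}(z)$, so the triples $(s,O_l,z)$ are admissible. For large $j$, every $w\in\overline U$ with $\phi_j(w)\in\overline O$ and $\PP_s\phi_j(w)=z$ satisfies $w\in U$ and $\phi_j(w)\in\bigcup_lO_l$. Indeed, otherwise \eqref{limit} gives $q\in G\cap\overline O$ with $\PP_sq=z$ such that $q\in K_0$ or $q\notin\bigcup_lO_l$, and both are impossible. The choice $m=1$, $O_1=O$ shows that \eqref{degdef} is defined. The general case gives (D1), by additivity of $\deg$. Along a path of admissible triples the same argument applies uniformly in $t\in[0,1]$, by compactness. Thus (D2) follows from homotopy invariance of $\deg$.

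\claim{2}{(D3) holds.}
Choose $\eta\in\,]0,\delta]$ such that $\|\pi(p)-\pi(q)\|<a/2$ for all $p,q\in K$ with $\|p-q\|<\eta$. By (I1), or by (I2) and compactness of $K$, there is $s>0$ such that
\begin{equation}\label{small}
p,q\in K,\quad \PP_sp=\PP_sq\quad\Longrightarrow\quad\|p-q\|<\eta .
\end{equation}
Put $g_j:=\PP_s\circ\phi_j$. By \eqref{limit} and \eqref{small}, for large $j$ we have $g_j(w)\neq g_j(w')$ whenever $w,w'\in\overline U$ and $\|w-w'\|=a$. So the homotopy
\[
(t,w)\mapsto g_j\Big(\frac{w}{1+t}\Big)-g_j\Big(\frac{-tw}{1+t}\Big),\qquad t\in[0,1],
\]
has no zero with $w\in\partial U$. It joins $g_j-g_j(0)$ to an odd map. Hence $\nu_j:=\deg(g_j,U,g_j(0))$ is odd, and the class $\nu$ of $(\nu_j)$ is nonzero.

By \eqref{small}, the compact sets $\PP_sK_1$ and $\PP_sK_0$ are disjoint. As the first is connected, it has a connected open neighborhood $C$ whose closure misses the second. By \eqref{limit}, for large $j$ the set $C$ contains $g_j(0)$ and misses $g_j(\partial U)$. For $p$ as in (D3) we have $p\in K_1$, and therefore $\deg(g_j,U,\PP_sp)=\nu_j$. The triple $(s,\B_\delta(p),\PP_sp)$ is admissible by \eqref{small}. By \eqref{limit} and \eqref{small}, for large $j$ all solutions of $g_j(w)=\PP_sp$ satisfy $\phi_j(w)\in\B_\delta(p)$. Excision now gives $\Deg(s,\B_\delta(p),\PP_sp)=\nu$.
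\end{proof}

\section{Characterization of Local Maximal Monotonicity}

Given $F\colon\H\tto\H$ and an open set $W\subset\H^2$, we write
\begin{equation}\label{GE}
G:=\gph F\cap W,\qquad E:=\{p\in G: F\text{ is not locally maximal monotone at }p\}.
\end{equation}
The set $E$ is closed in $G$, and our aim is to show that it is empty. As in the proof of the Looman--Menchoff theorem (see \cite{Saks}), Baire's theorem will give uniform estimates at the points of a relatively open part of $E$. The following lemma removes that part. Varying $\gamma$ in $F+\gamma\Id$ to exclude branching is an idea used for Sobolev mappings in \cite{KOR}. The inequalities \eqref{CP} along a resolvent path are classical (cf.\ \cite{CP}).

\begin{lemma}\label{removal}
Suppose that $DF$ is $0$-lower-definite on $W$ and that $G$ is $0$-asymptotically injective and closed in $W$. Let $e\in G$ and $\gamma,L,r>0$ satisfy $\B_r[e]\subset W$ and
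\begin{enumerate}
\item[(i)] $\|q-p\|\leq L\|\PP_\gamma(q-p)\|$ for all $p\in E\cap\B_r(e)$ and $q\in G\cap\B_r(e)$;
\item[(ii)] $\PP_\gamma(G\cap\B_r(e))$ is a neighborhood of $\PP_\gamma e$.
\end{enumerate}
Then $e\notin E$.
\end{lemma}
\begin{proof}
Assume that $e\in E$, and write $\PP:=\PP_\gamma$. Choose $\rho>0$ with $L\rho<r$ and $V:=\B_\rho(\PP e)\subset\PP(G\cap\B_r(e))$. Put
\[
N:=G\cap\B_r(e)\cap\PP^{-1}(V),\qquad A:=\PP(E\cap N).
\]
Then $N$ is open in $G$ and $\PP N=V$. Applying (i) with $p=e$ gives $N\subset\B_{L\rho}(e)$. Since $G$ is closed in $W$, it follows that
\begin{equation}\label{closed}
q_k\in N,\quad q_k\to q,\quad \PP q\in V\quad\Longrightarrow\quad q\in N .
\end{equation}
By (i), each $z\in A$ has exactly one preimage in $N$, and this preimage is an $L$-Lipschitz function of $z$. Completeness, \eqref{closed} and the closedness of $E$ in $G$ then show that $A$ is closed in $V$.

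\claim{1}{For all $p\in N$ and $z\in V$ there is $q\in N$ with $\PP q=z$ and $Q(q-p)\geq0$. Consequently,
\begin{equation}\label{related}
Q(q-p)\geq0\quad\text{for all }p\in N,\ q\in E\cap N .
\end{equation}}
Let $z(t):=(1-t)\PP p+tz$ and $\lambda:=\max\{L,c_\gamma\}\|z-\PP p\|$. The set $T:=\{t\in[0,1]:z(t)\in A\}$ is closed. We construct $\ell\colon[0,1]\to N$ with $\PP\ell(t)=z(t)$ and $\ell(0)=p$. For $t\in T$, let $\ell(t)$ be the unique preimage of $z(t)$ in $N$.

Let $I$ be a component of $[0,1]\setminus T$. Choose $t_I\in I$ and a preimage $\ell(t_I)\in N$ of $z(t_I)$, taking $t_I=0$ and $\ell(0)=p$ if $0\in I$. The points of $N$ over $z(I)$ lie outside $E$. By Proposition \ref{minty}, $\PP|_N$ is a local homeomorphism at these points, with $c_\gamma$-Lipschitz local inverses. So $\ell(t_I)$ extends to a continuous lift of $z(\cdot)$ on a maximal relatively open subinterval $I'$ of $I$, and this lift is $\lambda$-Lipschitz. If $I'$ had an endpoint in $I\setminus I'$, the lift would have a limit there, which belongs to $N$ by \eqref{closed}. A local inverse would then extend the lift. Hence $I'=I$.

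The resulting map $\ell$ is $\lambda$-Lipschitz on $[0,1]$. Indeed, let $t<t'$. If $[t,t']$ misses $T$, it lies in one component. Otherwise, pick $\tau\in[t,t']\cap T$. As $\ell(\tau)\in E$, condition (i) gives
\[
\|\ell(t')-\ell(t)\|\leq\|\ell(t')-\ell(\tau)\|+\|\ell(t)-\ell(\tau)\|\leq\lambda(t'-t).
\]
By Lemma \ref{curve}, the point $q:=\ell(1)$ has the required properties. Since points of $A$ have only one preimage in $N$, \eqref{related} follows.

\smallskip
Fix $R>0$ with $2R<r$ and $G\cap\B_{2R}[e]\subset N$.

\claim{2}{Let $p\in G\cap\B_R(e)$ and $q\in G$ satisfy $\PP q=\PP p$ and $0<\|q-p\|<R$. There are an open interval $J\subset\,]0,\infty[$ containing $\gamma$, a number $\mu>0$, and points $q(s)\in G$ such that, for $s\in J$,
\begin{equation}\label{branch}
\PP_sq(s)=\PP_sp,\qquad \mu\leq\|q(s)-p\|\leq\sqrt{1+s^2}\,\max\{1,\gamma/s\}\,\|q-p\| .
\end{equation}
Moreover, $\|q(s)-p\|\to R$ as $s$ tends to any endpoint of $J$ lying in $]0,\infty[$.}
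Consider
\[
S:=\{(s,q')\in\,]0,\infty[\,\times G:\ \PP_sq'=\PP_sp,\ 0<\|q'-p\|<R\}.
\]
If $(s,q')\in S$, then $q'\in N$ and $q'-p=(u,-su)$ with $u\neq0$. Thus $Q(q'-p)<0$, and \eqref{related} shows that $q'\notin E$. Let $M$ be a maximal monotone operator whose graph agrees with $G$ near $q'$. For each $t>0$, Proposition \ref{minty} gives exactly one point of $\gph M$ of the form $p+(u(t),-tu(t))$. By monotonicity,
\[
\langle u(t)-u(t'),\,tu(t)-t'u(t')\rangle\leq0 .
\]
Together with the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{CP}
\begin{gathered}
t\|u(t)-u(t')\|\leq|t-t'|\,\|u(t')\|,\\
\big(\|u(t)\|-\|u(t')\|\big)\big(t\|u(t)\|-t'\|u(t')\|\big)\leq0 .
\end{gathered}
\end{equation}
By the first inequality, near $(s,q')$ the set $S$ is the graph of a continuous function on an open interval around $s$. By the second, $\|u(t)\|$ is nonincreasing and $t\|u(t)\|$ is nondecreasing.

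There is therefore a maximal continuous branch $q(s)=p+(u(s),-su(s))$ of $S$ with $q(\gamma)=q$, defined on an open interval $J$. The two monotonicity properties hold locally on $J$, and hence on all of $J$. They give \eqref{branch} with $\mu:=\min\{1,\gamma\}\|u(\gamma)\|$.

Let $b\in\,]0,\infty[$ be an endpoint of $J$. By \eqref{branch} and the first inequality in \eqref{CP}, the local Lipschitz constants of $u$ are bounded near $b$. So $q(s)$ has a limit $q_b$ as $s\to b$. It lies in $\B_{2R}[e]\subset W$, hence in $G$. It also satisfies $\PP_bq_b=\PP_bp$ and $\mu\leq\|q_b-p\|\leq R$. If the last inequality were strict, then $(b,q_b)\in S$ and the branch would extend past $b$. Thus $\|q_b-p\|=R$.

\claim{3}{$\PP$ is injective on a neighborhood of $e$ in $G$.}
Otherwise there are $p_k\neq q_k$ in $G$, both tending to $e$, with $\PP p_k=\PP q_k$. After finitely many terms are dropped, Claim 2 gives branches $q_k(\cdot)$ on intervals $J_k\ni\gamma$. By the upper bound in \eqref{branch} and the last assertion of Claim 2, a fixed compact subset of $]0,\infty[$ contains no endpoint of $J_k$ for large $k$. So the left endpoints tend to $0$ and the right endpoints tend to $\infty$. Every $s>0$ thus lies in some $J_k$, and no $\PP_s$ with $s>0$ is injective on $G$. This rules out (I1).

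Suppose that (I2) holds, and let $b_k\in[0,\infty]$ be the endpoints of $J_k$ that tend to $\gamma_*$. If $b_k=\gamma_*$ for some $k$, then (I2), applied with the fixed point $p_k$, gives $q_k(s)\to p_k$ as $s\to\gamma_*$. This contradicts the lower bound in \eqref{branch}. Hence $b_k\in\,]0,\infty[$ for all $k$, and we can choose $s_k\in J_k$ with $|s_k-b_k|<1/k$ and $\|q_k(s_k)-p_k\|>R/2$. Since $s_k\to\gamma_*$ and $p_k\to e$, this again contradicts (I2).

\smallskip
We can now finish the proof. By (i) and Claim 3, there is an open ball $V'\subset V$ centered at $\PP e$ such that $\PP$ maps $N':=N\cap\PP^{-1}(V')$ bijectively onto $V'$. Claim 1 then shows that $N'$ is monotone. Let $M$ be a maximal monotone extension of $N'$. As $\PP$ is injective on $\gph M$, we have $\gph M\cap\PP^{-1}(V')=N'$. Thus $\gph F$ and $\gph M$ agree on $\B_r(e)\cap\PP^{-1}(V')$, contrary to $e\in E$.
\end{proof}

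We are ready for the main result. When $\kappa>0$, its assertion (a) says that $F$ is strongly locally maximal monotone at $(\bar x,\bar y)$ with modulus $\kappa$.

\begin{theorem}\label{main}
Let $F\colon\H\tto\H$, $(\bar x,\bar y)\in\gph F$ and $\kappa\in\R$. For an open neighborhood $W$ of $(\bar x,\bar y)$ and $G:=\gph F\cap W$, consider the condition
\begin{equation}\label{H}
DF\text{ is $\kappa$-lower-definite on }W\text{ and }G\text{ is $\kappa$-asymptotically injective.}
\end{equation}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $F-\kappa\Id$ is locally maximal monotone at $(\bar x,\bar y-\kappa\bar x)$.
\item[(b)] For some $W$ satisfying \eqref{H}, the set $G$ is closed in $W$ and each $p\in G$ is $\gamma$-regular for some $\gamma=\gamma(p)>-\kappa$.
\end{enumerate}
If $\H$ is finite-dimensional, each of the following can be added to the list.
\begin{enumerate}
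\item[(c)] For some $W$ satisfying \eqref{H}, the set $G$ admits a convex chart (for instance, $G$ is homeomorphic to an open subset of $\H$).
\item[(d)] For some $W$ satisfying \eqref{H}, the set $G$ is closed in $W$ and for each $(x,y)\in G$ there is $\gamma>-\kappa$ with $x\in\liminf_{z\to y+\gamma x}(F+\gamma\Id)^{-1}(z)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The linear isomorphism $\mathsf T(x,y):=(x,y-\kappa x)$ maps $\gph F$ onto $\gph(F-\kappa\Id)$, does the same for the graphs of the graphical derivatives, and satisfies $\PP_{\gamma+\kappa}\circ\mathsf T=\PP_\gamma$. We may therefore assume that $\kappa=0$. We keep the notation \eqref{GE}.

\impl{a}{b), (c), (d}
Choose $W$ such that $G=\gph M\cap W$ with $M$ maximal monotone. Passing to the limit in difference quotients shows that $DF$ is $0$-lower-definite on $W$. By Proposition \ref{minty}, $G$ is closed in $W$ and $\PP_1$ is a bi-Lipschitz map of $G$ onto an open subset of $\H$. All remaining conditions follow with $\gamma=1$, $\theta=0$ and $\pi=\PP_1$.

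\impl{b}{a}
Suppose that $E\neq\emptyset$. If $p$ is $\gamma$-regular with constants $(L,\theta,\delta)$ and $\tau:=L|\gamma-\gamma'|<1-\theta$, then $p$ is $\gamma'$-regular with constants $(L/(1-\tau),\theta+\tau,\delta)$. We may also increase $L$ and $\theta<1$, and decrease $\delta$. So at every point of $G$ the four parameters can be chosen rational, with $\gamma>0$ and $L\geq c_\gamma$.

Being closed in $W$, the set $E$ is a Baire space. Hence there are one such quadruple $(\gamma,L,\theta,\delta)$, a set $Y\subset E$ of points satisfying (R1) and (R2) with it, a point $e\in E$ and $r>0$ such that $E\cap\B_r(e)\subset\overline Y$. We may assume that $2r<\delta$ and $\B_r[e]\subset W$. Passing to the limit in (R1) gives condition (i) of Lemma \ref{removal}.

To verify (ii), put $\epsilon:=(1-\theta)/(2L)$ and take $z$ with $\|z-\PP_\gamma e\|<\epsilon r/2$. Apply Ekeland's principle \cite[Theorem 3.3.1]{AF} to $\psi(q):=\|\PP_\gamma q-z\|$ on the complete space $G\cap\B_r[e]$. It gives a point $p$ of this space with $\psi(p)+\epsilon\|p-e\|\leq\psi(e)$ and
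\begin{equation}\label{ekeland}
\psi(q)\geq\psi(p)-\epsilon\|q-p\|\quad\text{for all }q\in G\cap\B_r[e].
\end{equation}
Thus $\|p-e\|<r/2$, and $h:=z-\PP_\gamma p$ satisfies $\|h\|\leq L\|h\|<r/4$. Suppose that $h\neq0$.

If $p\notin E$, then for small $t>0$ Proposition \ref{minty} gives $q\in G\cap\B_r[e]$ with $\PP_\gamma(q-p)=th$ and $\|q-p\|\leq Lt\|h\|$. Now \eqref{ekeland} gives $\epsilon L\geq1$, which is false.

If $p\in E$, take $p_k\in Y$ with $p_k\to p$. By (R2) there are $q_k\in\gph F$ with $\|q_k-p_k\|\leq L\|h\|$ and $\|\PP_\gamma(q_k-p_k)-h\|\leq\theta\|h\|$. For large $k$ they belong to $G\cap\B_r[e]$. Inserting them in \eqref{ekeland} and letting $k\to\infty$, we get $\theta\geq1-\epsilon L=(1+\theta)/2$, which is also false.

So $h=0$, and (ii) holds. Lemma \ref{removal} now contradicts $e\in E$. Hence $E=\emptyset$.

\impl{d}{b}
Let $p=(x,y)\in G$ and take $\gamma>0$ as in (d). Lemma \ref{subreg} gives (R1) with some $L,\delta$. By (d), for every small $h$ there is $q\in\gph F\cap\B_\delta(p)$ with $\PP_\gamma(q-p)=h$. Together with (R1), this gives (R2) with $\theta=0$, after decreasing $\delta$.

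\impl{c}{a}
A set with a convex chart is locally compact, and hence open in its closure. So we can shrink $W$, without changing $G$, to make $G$ closed in $W$. Suppose that $E\neq\emptyset$. By Lemma \ref{subreg} and Baire's theorem, used as above, there are $e\in E$ and $r>0$ with $\B_r[e]\subset W$ and
\begin{equation}\label{cone}
\|q-p\|\leq2\|\PP_1(q-p)\|\quad\text{for all }p\in E\cap\B_r[e],\ q\in G\cap\B_r[e].
\end{equation}
Decrease $r$ so that Lemma \ref{degree} applies, and put $B:=\B_r(e)$ and $V:=\B_{r/2}(\PP_1e)$.

For $p\in G\cap B$ define the index
\[
i(p):=\Deg(s,\B_\delta(p),\PP_sp),
\]
where $s,\delta>0$ are such that $\B_\delta(p)\subset B$ and $G\cap\B_\delta[p]\cap\PP_s^{-1}(\PP_sp)=\{p\}$. By Lemma \ref{subreg}, one such $\delta$ serves for all $s$ in any given compact subinterval of $]0,\infty[$. Hence $i(p)$ is independent of $\delta$, by (D1), and of $s$, by (D2). For an admissible triple $(s,O,z)$, the set $G\cap O\cap\PP_s^{-1}(z)$ is compact and discrete, hence finite. By (D1),
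\begin{equation}\label{sum}
\Deg(s,O,z)=\sum_{p\in G\cap O\cap\PP_s^{-1}(z)}i(p).
\end{equation}
By \eqref{cone} with $p=e$, the triple $(1,B,z)$ is admissible for all $z\in V$, and $e$ is the only point of $G\cap B$ over $\PP_1e$. So (D2) and \eqref{sum} give
\begin{equation}\label{const}
\Deg(1,B,z)=i(e)\quad\text{for all }z\in V .
\end{equation}

We show that $i(e)\neq0$. Assume the contrary, and let $N:=G\cap B\cap\PP_1^{-1}(V)$.

Suppose first that $N\subset E$. By \eqref{cone}, each $p\in N$ is the only point of $G\cap B$ over $\PP_1p$. Then \eqref{sum} and \eqref{const} give $i(p)=0$. Choose $\delta\in\,]0,r[$ with $G\cap\B_\delta(e)\subset N$. For $s$ as in (D3), formula \eqref{sum} gives $\Deg(s,\B_\delta(e),\PP_se)=0$, which contradicts (D3).

Suppose next that there is $p\in N\setminus E$. Let $p_1,\dots,p_m$, $m\geq1$, be the points of $G\cap B$ over $\PP_1p$. None of them belongs to $E$, since by \eqref{cone} it would then equal $p$. So there is $\delta>0$ such that, for each $l$, the ball $\B_\delta(p_l)$ lies in $B$ and $G\cap\B_\delta[p_l]$ is monotone. By \eqref{basic}, this $\delta$ can be used to compute $i(p_l)$ for \emph{every} $s>0$. Taking $s$ and $\nu$ from (D3), we find that $i(p_l)=\nu$ for all $l$. By \eqref{sum} and \eqref{const}, $m\nu=0$. This is impossible in a torsion-free group.

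Thus $i(e)\neq0$, and \eqref{const} and (D1) give $V\subset\PP_1(G\cap B)$. Together with \eqref{cone}, this allows us to apply Lemma \ref{removal}, which contradicts $e\in E$. Hence $E=\emptyset$.
\end{proof}

\begin{remark}\label{compare}
Theorem \ref{main} contains the sufficient conditions of \cite[Theorem 3.2 and Corollary 3.7]{Gar}. If $F$ is locally maximal hypomonotone, then $F+\gamma\Id$ is strongly metrically regular for large $\gamma$. Condition (c) of that theorem gives strong metric regularity with $\gamma=0>-\kappa$, and so does its condition (d), by \cite[Theorem 4D.1]{DR}. In each case $\PP_\gamma$ is a bi-Lipschitz map from a neighborhood in the graph onto an open set. This is the special case of our (b) in which (I1) holds, $\theta=0$, and $\gamma$ and $L$ are the same at all points.

The new side conditions are strictly weaker. Let $f\colon\R\to\R$ be continuous and nowhere differentiable. Then no $f+\gamma\Id$ is injective on any interval, but the side conditions in (c) hold. If $f(t)=t^2\sin(1/t^2)$ and $f(0)=0$, then no $f+\gamma\Id$ is injective near $0$, but the side conditions in (b) hold. Both facts are verified in the proof of Theorem \ref{perturb}.
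\end{remark}

Condition \eqref{H} and closedness do not by themselves give maximality; see \cite[Example 3.4]{Gar}. Our first example shows that asymptotic injectivity cannot be omitted, even if the graph is a manifold and every graphical derivative is a positive definite linear map.

\begin{example}
Let $\H=\C\cong\R^2$ and $\gph F=\{(w^2,w^2+w^3):|w|\leq1/3\}$. The parametrization is injective, so the graph is closed and is a topological surface near the origin. For $|w|<1/3$, including $w=0$, the graphical derivative is multiplication by $1+3w/2$, which is $\frac12$-lower-definite. The map $w\mapsto w^2+w^3$ is holomorphic and nonconstant, hence open. So for $\kappa=\frac12$ and $\gamma=0$, all requirements in (b), (c) and (d) hold except asymptotic injectivity. But $w\mapsto w^2+w^3$ is not injective near $0$. Thus $F$ is not strongly monotone near $(0,0)$, and (a) fails.
\end{example}

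The next example shows that each of the implications (c)$\Rightarrow$(a) and (d)$\Rightarrow$(a) holds \emph{only} in finite dimensions. The same is true of the strict derivative criterion \cite[Theorem 3.2(d)]{Gar}.

\begin{example}\label{infinite}
Any infinite-dimensional $\H$ can be written as $\R\times\H_0$, where $\H_0$ contains an isometric copy of $L^2(\R)$. Let $c(t):=\mathbf 1_{[0,t]}$ for $t\geq0$ and $c(t):=-\mathbf 1_{[t,0]}$ for $t<0$, so that $\|c(t')-c(t)\|^2=|t'-t|$. Define
\[
F(t,h):=(-t,\,h+c(t)).
\]
This is a homeomorphism of $\H$, and $F$ and $F^{-1}$ are locally $\frac12$-H\"older. Let $(u,v)\in\gph D_*F(p)$ be generated by points $(t_k,h_k)$, $(t_k',h_k')$ and numbers $s_k\searrow0$. Then $b_k:=(c(t_k')-c(t_k))/s_k$ converges in $L^2(\R)$. The limit is $0$, because the measures of the supports tend to $0$. Also $|t_k'-t_k|/s_k=s_k\|b_k\|^2\to0$. Hence $u=v$, so $D_*F$ and $DF$ are $1$-lower-definite everywhere.

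The graph of $F$ is closed and $\PP_0$ maps it homeomorphically onto $\H$. So all three criteria are met with $\kappa=1$. Nevertheless, $F$ is nowhere locally monotone, since
\[
\langle F(t',h)-F(t,h),(t'-t,0)\rangle=-(t'-t)^2 .
\]
In particular, regularity in (b) cannot be replaced by H\"older continuity of a resolvent.
\end{example}

Finally, lower-definiteness at the reference point alone is not enough, even for the strict derivative of a maximal monotone operator.

\begin{example}\label{pointbased}
On $\H=\C$ let $g(z):=e^{\mathrm i\pi/3}|z|^2z$. This is a polynomial homeomorphism of $\R^2$, and
\[
g'(z)\zeta=e^{\mathrm i\pi/3}\big(2|z|^2\zeta+z^2\bar\zeta\big),\qquad
\langle g'(z)\zeta,\zeta\rangle=|z|^2|\zeta|^2+\operatorname{Re}\big(e^{\mathrm i\pi/3}z^2\bar\zeta^{\,2}\big)\geq0 .
\]
So $F:=g^{-1}$ is maximal monotone. Since $g'(0)=0$, we have $\gph D_*F(0,0)=\{0\}\times\C$, and $D_*F(0,0)$ is $\kappa$-lower-definite for every $\kappa$. However, for each $z\neq0$ there is $\zeta\neq0$ for which the inner product above vanishes, while $|g'(z)\zeta|\geq|z|^2|\zeta|>0$. As $(g'(z)\zeta,\zeta)\in\gph DF(g(z),z)$, the mapping $F$ is not strongly monotone near $(0,0)$ with any modulus.

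The limiting coderivative of $F$ at $(0,0)$ also has graph $\{0\}\times\C$, because the normal space to $\gph F$ there is $\C\times\{0\}$. Thus hypomonotonicity and positive definiteness of the limiting coderivative at one point do not imply strong local maximal monotonicity (cf.\ the point-based criteria considered in \cite[Section 3]{MN}).
\end{example}

\section{Characterization for Continuous Perturbations and Submonotone Mappings}

We now identify classes of mappings for which the side conditions of Theorem \ref{main} are automatic, so that only the graphical derivative has to be tested. The following notion is a version for graphs of Spingarn's strict submonotonicity \cite{Spi}.

\begin{definition}
A set $G\subset\H^2$ is \emph{strictly submonotone} if
\[
\liminf_{k\to\infty}\frac{\langle y_k'-y_k,\,x_k'-x_k\rangle}{\|x_k'-x_k\|}\geq0
\]
whenever $(x,y),(x_k,y_k),(x_k',y_k')\in G$, $x_k\neq x_k'$, $x_k\to x$ and $x_k'\to x$.
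\end{definition}

Graphs of hypomonotone mappings and of continuous single-valued mappings have this property.

\begin{lemma}\label{submon}
A bounded strictly submonotone set is $\kappa$-asymptotically injective for every $\kappa\in\R$.
\end{lemma}
\begin{proof}
We check (I2) with $\gamma_*=+\infty$. For sequences as in (I2), write $q_k-p_k=(u_k,-\gamma_ku_k)$. Boundedness gives $u_k\to0$. When $u_k\neq0$, the quotient in the definition equals $-\gamma_k\|u_k\|$. Hence $\gamma_k\|u_k\|\to0$, and $q_k-p_k\to0$.
\end{proof}

A mapping $f$ is \emph{calm} at $x$ if there is $\lambda\geq0$ with $\|f(x')-f(x)\|\leq\lambda\|x'-x\|$ for all $x'$ near $x$. This holds, for example, when $f$ is Fr\'echet differentiable at $x$. The next theorem covers the operators $f+N_C$ of variational inequalities over closed convex sets $C$.

\begin{theorem}\label{perturb}
Let $U\subset\H$ be open, let $f\colon U\to\H$ be continuous, and let $M\colon\H\tto\H$ be locally maximal hypomonotone at $(\bar x,\bar m)$, where $\bar x\in U$. If $\H$ is infinite-dimensional, assume also that $f$ is calm at each point of $U$. For $F:=f+M$, $\bar y:=f(\bar x)+\bar m$ and $\kappa\in\R$, the following are equivalent.
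\begin{enumerate}
\item[(a)] $F-\kappa\Id$ is locally maximal monotone at $(\bar x,\bar y-\kappa\bar x)$.
\item[(b)] $DF$ is $\kappa$-lower-definite around $(\bar x,\bar y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (a)$\Rightarrow$(b) is part of Theorem \ref{main}. Assume (b). By moving a multiple of the identity from $f$ to $M$, we may suppose that $\gph M$ agrees with a maximal monotone graph on an open neighborhood $O\subset U\times\H$ of $(\bar x,\bar m)$. The map $\Psi(x,m):=(x,m+f(x))$ is a homeomorphism of $U\times\H$. Shrink $O$ so that $W:=\Psi(O)$ is bounded and $DF$ is $\kappa$-lower-definite on $W$.

The set $G:=\gph F\cap W=\Psi(\gph M\cap O)$ is closed in $W$. It is strictly submonotone, since
\[
\langle y'-y,x'-x\rangle\geq-\|f(x')-f(x)\|\,\|x'-x\|\quad\text{for all }(x,y),(x',y')\in G .
\]
By Lemma \ref{submon}, condition \eqref{H} holds. Moreover, $\PP_1\circ\Psi^{-1}$ maps $G$ homeomorphically onto an open subset of $\H$. In finite dimensions, Theorem \ref{main}(c) therefore gives (a).

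Now let $\H$ be arbitrary, let $p=\Psi(x,m)\in G$, and let $f$ be calm at $x$ with constant $\lambda$. Take $\gamma>\max\{1,2\lambda,-\kappa\}$. For $q=\Psi(x+u,m+v)\in G$ near $p$, put $h:=v+\gamma u$ and $b:=f(x+u)-f(x)$. By \eqref{basic}, we have $\|(u,v)\|\leq\|h\|$ and $\|b\|\leq\lambda\|u\|\leq\|h\|/2$. Since $q-p=(u,v+b)$ and $\PP_\gamma(q-p)=h+b$, it follows that
\[
\|\PP_\gamma(q-p)-h\|\leq\tfrac12\|h\|,\qquad\|q-p\|\leq\tfrac32\|h\|\leq3\|\PP_\gamma(q-p)\| .
\]
By Proposition \ref{minty}, every small $h\in\H$ arises in this way. So $p$ is $\gamma$-regular with $L=3$ and $\theta=\frac12$. If $f$ is calm at every point, Theorem \ref{main}(b) gives (a).
\end{proof}

For $M=0$ we obtain the classical Jacobian test, with differentiability replaced by continuity.

\begin{corollary}\label{continuous}
Let $U\subset\R^n$ be open and convex, let $f\colon U\to\R^n$ be continuous, and let $\kappa\in\R$. Then
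\[
\langle f(x')-f(x),x'-x\rangle\geq\kappa\|x'-x\|^2\quad\text{for all }x,x'\in U
\]
if and only if $Df(x,f(x))$ is $\kappa$-lower-definite for every $x\in U$.
\end{corollary}
\begin{proof}
Necessity follows by passing to the limit in difference quotients. Conversely, Theorem \ref{perturb} and continuity show that $g:=f-\kappa\Id$ is monotone near each point of $U$. For $x,x'\in U$, the function $t\mapsto\langle g(x+t(x'-x)),x'-x\rangle$ is then locally nondecreasing on $[0,1]$, and hence nondecreasing.
\end{proof}

Applied to gradients, this extends the convexity test of \cite[Section 4]{Gar} from functions with locally Lipschitz gradient to all $\mathcal C^1$ functions on $\R^n$. By Example \ref{infinite}, Corollary \ref{continuous} fails in every infinite-dimensional Hilbert space.

We end with two consequences for set-valued mappings. The first weakens strong metric regularity and includes the endpoint $\gamma=-\kappa$.

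\begin{corollary}
Let $DF$ be $\kappa$-lower-definite around $(\bar x,\bar y)\in\gph F$. Suppose that, for some $\gamma\geq-\kappa$, the mapping $(F+\gamma\Id)^{-1}$ has a continuous single-valued localization $\vartheta$ around $(\bar y+\gamma\bar x,\bar x)$. If $\H$ is infinite-dimensional, suppose also that $\vartheta$ is calm at each point. Then $F-\kappa\Id$ is locally maximal monotone at $(\bar x,\bar y-\kappa\bar x)$.
\end{corollary}
\begin{proof}
Since $\kappa+\gamma\geq0$, the derivative $D\vartheta$ is $0$-lower-definite around $(\bar y+\gamma\bar x,\bar x)$. By Theorem \ref{perturb} with $M=0$, the mapping $\vartheta$ is locally maximal monotone there. Hence $F+\gamma\Id$ is locally maximal monotone at $(\bar x,\bar y+\gamma\bar x)$. Apply Theorem \ref{perturb} again, with $f=-\gamma\Id$ and $M=F+\gamma\Id$.
\end{proof}

\begin{corollary}\label{usc}
Let $U\subset\R^n$ be open and let $F\colon U\tto\R^n$ have nonempty convex values. Suppose that $\gph F$ is bounded, strictly submonotone and closed in $U\times\R^n$. Then $F-\kappa\Id$ is locally maximal monotone at every point of its graph if and only if $DF$ is $\kappa$-lower-definite on $U\times\R^n$.
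\end{corollary}
\begin{proof}
The map $(x,y)\mapsto x$ is a convex chart of $\gph F$. Apply Lemma \ref{submon} and Theorem \ref{main}, with $W=U\times\R^n$ in (c).
\end{proof}

Submonotonicity cannot be dropped from Corollary \ref{usc}. The graph of $F(x)=x-\partial|\cdot|(x)$ on $]-1,1[$ consists of two segments of slope $1$ and a vertical segment, so $DF$ is $1$-lower-definite. The graph points $(-t,1-t)$ and $(0,1-2t)$, with $t>0$ small, show that $F$ is not monotone near $(0,1)$.

\section{Concluding Remarks}

The uniform estimates in earlier graphical derivative criteria need not be assumed. By Theorem \ref{main}, they follow from lower-definiteness and asymptotic injectivity, under pointwise conditions in Hilbert spaces and under topological conditions in finite dimensions. The examples show that asymptotic injectivity cannot be omitted, that the topological criteria hold exactly in finite dimensions, and that the derivative must be tested on a whole neighborhood.

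The Baire argument uses lower-definiteness at every point of the graph, while for Lipschitz mappings of $\R^n$ it is enough to test almost every point. We do not know the largest class of exceptional sets that can be allowed in Corollary \ref{continuous}. Null sets are too large, as the negative of the Cantor function shows.

\end{document}
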